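# Certificates, Information Ratios, and the Estimation Gap in Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** General upper and lower bounds for learning with partial feedback differ by an estimation term, the logarithm of the number of models. For non-convex classes this term can be exponentially larger than the lower bound. We give a characterization without it. The *certificate dimension* $k$ of a model class is defined by a static covering problem with pairwise constraints. For every structured bandit class and fixed accuracy, the minimax sample complexity lies between $\tilde\Omega(k)$ and $\tilde O(k^2)$, with no dependence on the number of models or decisions. A polynomial characterization holds whenever the feedback to each single decision has low dimension. It follows that the Algorithmic Information Ratio of Xu and Zeevi, optimized over its index, is polynomially tight for all such classes. We also prove that change-of-measure arguments cannot close the gap: on some bandit classes they certify only the logarithm of the true sample complexity. The same construction separates the partition bound superpolynomially from randomized query and communication complexity.

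## 1 Introduction

### 1.1 Background

A general theory of sequential learning should determine, from the model class $\mathcal M$, how many rounds are needed to find a good decision. The decision-estimation coefficient (DEC) gives a lower bound, together with an upper bound that is larger by a factor $\log|\mathcal M|$ (Foster et al., 2021, 2023).

The Algorithmic Information Ratio (AIR) of Xu and Zeevi (2023) offers two upper bounds, which differ in the *index* that the learner tracks. Tracking the model costs $\log|\mathcal M|$. Tracking the best decision costs only $\log|\Pi|$, where $\Pi$ is the decision space, but it replaces $\mathcal M$ by its convex hull. Xu and Zeevi leave the choice of index, and the use of their framework for lower bounds, as open directions.

For convex classes with bounded divergences, Chen et al. (2024) determine the sample complexity up to a square. For general classes the known bounds can be exponentially far apart, even for bandits. We therefore ask:

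*Is there a static quantity that characterizes the sample complexity of an arbitrary class without an estimation term, and can information ratios and classical lower-bound methods attain it?*

### 1.2 Contributions

**A characterization without an estimation term.** Let $N(\varepsilon)$ be the minimax sample complexity and $\mathrm{CD}(\varepsilon)$ the certificate dimension. For every Bernoulli bandit class, Theorem 3.1 gives
$$
\tilde\Omega\big(\varepsilon\,\mathrm{CD}(2\varepsilon)\big)\ \le\ N(\varepsilon)\ \le\ \tilde O\big(\mathrm{CD}(\varepsilon/2)^2\big).
$$
The square cannot be improved. Polynomial bounds extend to finite-signal partial monitoring and to reinforcement learning with deterministic transitions.

**Completeness of AIR.** If any learner reaches accuracy $\varepsilon$ on a bandit class in $n$ rounds, then AIR with a suitable randomized index certifies average regret $O(\varepsilon)$ after $\tilde O(n^3/\varepsilon^4)$ rounds (Theorem 3.2). Some restriction on the feedback is necessary for such a result (Proposition 3.3).

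**Incompleteness of change of measure.** A linear program describes the best lower bound obtainable from the likelihood factorization of the transcript. We construct bandit classes that need more than $n\ge\log|\mathcal M|$ rounds, while this program certifies only $O(\log n)$ (Theorem 4.2).

**Application to query and communication complexity.** The partition bound of Jain and Klauck (2010) is not polynomially tight for partial Boolean functions (Corollary 6.1).

Our characterization is polynomial. It does not give sharp regret rates, and we do not claim that it is efficiently computable.

### 1.3 Related literature

Hanneke and Wang (2025) characterize which noisy bandit classes are learnable, with upper and lower bounds that are exponentially far apart. Brukhim et al. (2025) rule out characterizations by dimensions of finite character, and ours is not of that kind. Information ratios relative to a partition appear in Dong and Van Roy (2018), Liu et al. (2025a) and Chen and Rakhlin (2025). The upper bound in Theorem 3.2 follows the latter two works, and our contribution is the converse. Liu et al. (2025b) describe the estimation gap as largely unsolved. Xu (2026) studies AIR and interactive Fano bounds in a dynamic framework, whereas our quantities are static.

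The closest ancestor of Theorem 3.1 is the quadratically tight public-coin partition bound of Jain, Lee and Vishnoi (2014) for noiseless queries. The underlying certificate argument goes back to Blum and Impagliazzo (1987). The new ingredients here are a cost for margins and a learner with randomized precision, which together preserve the square under noise. Rounding with shared randomness is borrowed from Impagliazzo et al. (2022) and Calinescu et al. (2005).

The ordinary partition bound is quadratically tight for product distributions (Harsha et al., 2016), and polynomial separations are known (Ambainis et al., 2016). We know of no earlier superpolynomial separation. Our construction uses the list-recovery argument of Yamakawa and Zhandry (2022), the degree-two "all equal" function (Nisan and Szegedy, 1994), and a correction from approximate to exact independence in the spirit of Alon et al. (2003).

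## 2 Preliminaries and definition of the certificate dimension

### 2.1 Problem formulation

The decision space $\Pi$, observation space $\mathcal O$ and model class $\mathcal M$ are finite and arbitrarily large. A model $M$ specifies observation laws $M(\pi)\in\Delta(\mathcal O)$ and mean rewards $f_M(\pi)\in[0,1]$. Rewards need not be observed. Write $\Delta_M(\pi)=\max f_M-f_M(\pi)$.

An $n$-round learner adaptively chooses $\pi_1,\dots,\pi_n$, observes $o_i\sim M(\pi_i)$, and outputs $\hat\pi$. Its risk is $\max_M\mathbb E\,\Delta_M(\hat\pi)$. Let $N(\varepsilon)$ be the least $n\ge1$ for which risk at most $\varepsilon$ is attainable. The minimax regret $\mathfrak R_T$ satisfies
$$
N(\mathfrak R_T/T)\le T,\qquad \mathfrak R_T\le N(\varepsilon)+\varepsilon T,
$$
so our results also characterize polynomial regret.

Let $\mathcal P_\pi=\{M(\pi):M\in\mathcal M\}$. The *feedback dimension* is the least $d\ge1$ such that, for all $\pi$ and $\alpha\in(0,1]$, the set $\mathcal P_\pi$ has an $\alpha$-net in total variation (TV) of size at most $(e/\alpha)^d$. This concerns one decision at a time. It places no restriction on how different decisions are related.

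**Example 1 (Structured bandits).** Let $M(\pi)=\mathrm{Bern}(f_M(\pi))$, with an arbitrary class of reward functions. Then $|\mathcal O|=2$ and $d=1$.

**Example 2 (Reinforcement learning).** Take any class of horizon-$H$ MDPs with $S$ states, deterministic transitions and Bernoulli rewards. Under a deterministic policy, the trajectory law is determined by $H$ states and $H$ means. Hence $d=O(H\log(2HS))$.

Throughout, $C$ is a universal constant. The notation $\tilde O$ never hides a dependence on $|\Pi|$ or $|\mathcal M|$.

### 2.2 Certificate dimension

An *entry* is a triple $(\pi,u,\alpha)$ with $u\in\Delta(\mathcal O)$ and $\alpha\in\{1,\frac12,\frac14,\dots\}$. A *certificate* $c$ is a nonempty finite list of entries together with a recommended decision $\pi_c$.

- The *cost* of $c$ is the sum of $1/\alpha$ over its entries.
- The certificate *fits* $M$ if $\mathrm{TV}(M(\pi),u)\le\alpha$ for each of its entries.
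- Two entries $(\pi,u,\alpha)$ and $(\pi,u',\alpha')$ at the same decision *clash* if $\mathrm{TV}(u,u')>2(\alpha+\alpha')$.

A *system* $\mathcal S$ is a finite set of certificates in which any two with different recommendations contain clashing entries. Its cost is the largest cost of its members, and their number is unrestricted.

All certificates of $\mathcal S$ that fit a given $M$ have the same recommendation $\pi$. We set $\ell_{\mathcal S}(M)=\Delta_M(\pi)$, or $\ell_{\mathcal S}(M)=1$ if none fits.

**Definition 2.1 (Certificate dimension).** $\mathrm{CD}(\varepsilon)$ is the least integer $k\ge1$ for which some random system of cost at most $k$ satisfies $\mathbb E\,\ell_{\mathcal S}(M)\le\varepsilon$ for every $M\in\mathcal M$.

By the minimax theorem, it is equivalent to require that every prior on $\mathcal M$ admit a single system with average loss at most $\varepsilon$. For bandits, a system is a collection of labeled boxes in $[0,1]^\Pi$ in which differently labeled boxes are separated. The definition involves no learner, no noise and no order of queries.

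### 2.3 Indexed AIR

An *index* is a map $\Phi:\mathcal M\to[J]\cup\{\perp\}$, with $J\ge2$, together with decisions $\pi^1,\dots,\pi^J$. Call $M$ *covered* if $\Phi(M)\ne\perp$. Set $\ell_\Phi(M)=\Delta_M(\pi^{\Phi(M)})$ for covered models, and $\ell_\Phi(M)=1$ otherwise.

**Definition 2.2 (Indexed AIR).** For $\eta>0$, let $\mathrm{AIR}_\eta(\Phi)$ be the positive part of
$$
\sup_{q}\sup_\nu\inf_{p\in\Delta(\Pi)}\ \mathbb E\Big[f_M(\pi^{\Phi(M)})-f_M(\pi)-\frac1\eta\mathrm{KL}(\nu_{\Phi|\pi,o},q)\Big].
$$
Here $q\in\mathrm{int}\,\Delta([J])$, the belief $\nu$ is supported on covered models, and $\nu_{\Phi|\pi,o}$ is the posterior of the index. The expectation is over independent $M\sim\nu$ and $\pi\sim p$, with $o\sim M(\pi)$. Define
$$
\mathfrak A_T=\inf_{J,\ \eta,\ \text{random }\Phi}\Big\{\max_M\mathbb E\,\ell_\Phi(M)+\mathbb E\,\mathrm{AIR}_\eta(\Phi)+\frac{\log J}{\eta T}\Big\}.
$$

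Indexing by the model gives the model-index AIR of Xu and Zeevi. Indexing by the best decision gives the stochastic restriction of their AIR. The expected KL term equals $I(\Phi;o\mid\pi)+\mathrm{KL}(\nu_\Phi,q)$, so the supremum over $q$ replaces it by the mutual information.

## 3 Algorithms and characterization

### 3.1 The certificate dimension characterizes sample complexity

For $n\ge1$ and $\varepsilon\in(0,\frac12)$, put
$$
\Lambda=\min\Big\{|\mathcal O|,\ \frac{nd}{\varepsilon}\log\frac{2n}{\varepsilon}\Big\},\qquad
K(n,\varepsilon)=\Big\lceil C\,\frac{n\Lambda}{\varepsilon}\log\frac{2n\Lambda}{\varepsilon}\Big\rceil .
$$

**Theorem 3.1 (Characterization).** For every model class and all $\varepsilon,\delta\in(0,\frac12)$:

(a) If $k=\mathrm{CD}(\varepsilon)$ is finite, then $N(\varepsilon+\delta)\le C\,d\,k^2\log^3(2k/\delta)$.

(b) If $n=N(\varepsilon)$ is finite, then $\mathrm{CD}(2\varepsilon)\le K(n,\varepsilon)$.

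The square in (a) is necessary. The two bandit models with means $(\frac12\pm\gamma,\frac12)$ have a system with zero loss and cost at most $4/\gamma$, while $N(\gamma/4)=\Omega(\gamma^{-2})$.

The learner for (a) uses probes. A *probe of $\pi$ at precision $\theta$* plays $\pi$ repeatedly and returns $\hat u$ with $\mathrm{TV}(\hat u,M(\pi))\le\theta/2$, with high probability. It *refutes* every entry $(\pi,u,\alpha)$ with $\mathrm{TV}(\hat u,u)>\alpha+\theta/2$. A certificate *survives* while none of its entries has been refuted.

> **Algorithm 1: Elimination with randomized precision**
>
> Input a system $\mathcal S$. While two surviving certificates have different recommendations:
> 1. Select any such pair.
> 2. Draw $\Theta\in\{1,\frac12,\frac14,\dots\}$ with $\Pr(\Theta\le\theta)=\theta$ for every $\theta$ in this set.
> 3. For each entry $(\pi,u,\alpha)$ of the pair, probe $\pi$ at precision $\max\{\alpha,\Theta\}$.
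>
> Output the common recommendation of the survivors, or any decision if there are none.

### 3.2 Completeness of AIR

**Theorem 3.2 (Indexed AIR is polynomially tight).** For every model class, $\mathfrak R_T\le2T\,\mathfrak A_T$. Conversely, let $n=N(\varepsilon)$ be finite and $K=K(n,\varepsilon)$. Then
$$
\mathfrak A_T\le4\varepsilon\qquad\text{for all }T\ge \frac{n\,d\,K^2\log(2eK)}{\varepsilon^2}.
$$
For Bernoulli bandits, this threshold is $\tilde O(n^3/\varepsilon^4)$.

Thus every learnable bandit class has an index with only $\tilde O(n)$ bits for which a one-round information-ratio analysis succeeds.

### 3.3 Rich observations

The polynomial dependence on the feedback in Theorem 3.2 cannot be replaced by a polynomial in $\log|\mathcal O|$.

**Proposition 3.3.** For every integer $t\ge4$, there is a class with $|\mathcal O|=O(t^3)$ and $\mathfrak R_T\le3$ for all $T$, but $\mathfrak A_T\ge1/10$ for all $T\le t/4$.

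## 4 Limits of change of measure

For a transcript $z=(\pi_1,o_1,\dots,\pi_n,o_n,\hat\pi)$ and a kernel $P:\Pi\to\Delta(\mathcal O)$, let $L_P(z)=\prod_iP(o_i\mid\pi_i)$. Under $P$, the transcript of any learner has law $w(z)L_P(z)$, where $w$ does not depend on $P$. Change-of-measure arguments rest on this fact.

Call $w\ge0$ an $n$-round *pseudo-learner* if
$$
\sum_zw(z)L_P(z)=1\quad\text{for every kernel }P,\text{ inside or outside }\mathcal M.\tag{1}
$$
Write $\mathbb P_P=wL_P$, and define risk as before. Minimizing the risk of a pseudo-learner is a linear program. By duality, its value is the largest $\sum_j\lambda_j$ for which some prior $\mu$, kernels $P_j$ and real numbers $\lambda_j$ satisfy
$$
\mathbb E_{M\sim\mu}\big[\Delta_M(\hat\pi)L_M(z)\big]\ \ge\ \sum_j\lambda_jL_{P_j}(z)\quad\text{for every }z.
$$
The program therefore allows arbitrary priors, improper reference models and signed mixtures of references.

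**Lemma 4.1 (Properties of pseudo-learners).**

(a) If $P(\pi)\ll P'(\pi)$ for all $\pi$, then $\mathrm{KL}(\mathbb P_P,\mathbb P_{P'})=\mathbb E_P\sum_i\mathrm{KL}(P(\pi_i),P'(\pi_i))$.

(b) An $n$-round pseudo-learner with risk $\varepsilon$ yields a learner with $n|\mathcal O|^n\lceil\log(1/\delta)\rceil$ rounds and risk at most $\varepsilon+\delta$.

Consequently, the methods of Le Cam, Assouad and Fano, and the DEC and fractional covering bounds, apply to pseudo-learners whenever their divergences are controlled through (1) and (a).

**Theorem 4.2 (Change of measure is exponentially loose).** Let $b$ be a sufficiently large even integer and $n=\lfloor e^{b/50}\rfloor$. There is a Bernoulli bandit class with means in $[\frac14,\frac34]$, with $\log|\Pi|=O(b^2)$ and $\log|\mathcal M|\le n$, such that:

(a) every $n$-round learner has risk at least $1/50$;

(b) some pseudo-learner with $O(b)$ rounds has risk at most $1/1000$.

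By Lemma 4.1(b), an exponential separation is the largest possible. Since the means lie in $[\frac14,\frac34]$, the KL divergence from any reference to a model is comparable to their squared Hellinger distance on each arm. Switching between these divergences therefore does not help. The theorem does not limit arguments that condition on the past round by round, and our proof of (a) is such an argument.

## 5 Key intuition and underlying theory

### 5.1 Why a margin costs its inverse

A Bernoulli observation can be generated as $\mathbf 1\{U\le f_M(\pi)\}$ with $U$ uniform. Fixing the thresholds $U$ turns a learner into a partition of the models into boxes. The distance $\alpha$ from a mean to its threshold is roughly uniform, so $n$ rounds produce total cost $\sum1/\alpha=\tilde O(n)$.

Checking an entry takes $1/\alpha^2$ samples. Algorithm 1 reaches that precision only with probability $\alpha$, so it spends $O(1/\alpha)$ on average. Each wrong certificate clashes with an entry of the true one, and an entry with margin $\alpha$ is resolved after about $1/\alpha$ such encounters. Both the work per iteration and the number of iterations are therefore $\tilde O(k)$.

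### 5.2 Why likelihoods do not see the order of queries

A pseudo-learner may select a random candidate and condition on its success, provided that the success probability is exactly the same in every environment. The indicator that each of $b$ triples of bits is constant has degree $2b$, although it involves $3b$ bits. Every $2b$-wise uniform distribution of candidates therefore succeeds with probability exactly $4^{-b}$.

Such a distribution can be concentrated on a sparse code. Once a real learner has read $5b/2$ bits of a candidate, it has few codewords left to choose from. The remaining bits then fail with overwhelming probability.

## 6 Application to query and communication complexity

The query partition bound $\mathrm{prt}(F)$ of a partial Boolean function is the minimum of $\sum w_{y,Q}\,2^{\operatorname{codim}Q}$ over nonnegative weights on subcubes $Q$ labeled by outputs $y$. The weights must sum to $1$ at every input. At each input in the domain of $F$, the correct label must receive weight at least $2/3$. The communication version uses rectangles and minimizes $\sum w_{y,Q}$.

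**Corollary 6.1.** There are partial Boolean functions with $\log\mathrm{prt}=O(b)$ and randomized query complexity $2^{\Omega(b)}$. There are also two-party partial Boolean functions with $\log\mathrm{prt}=O(b^3)$ and randomized communication complexity $2^{\Omega(b)}$.

## 7 Conclusion and future directions

With low-dimensional feedback, sample complexity, certificate dimension and the best indexed AIR bound are polynomially equivalent. Change-of-measure bounds can be exponentially smaller than all three.

Three questions remain. The first is whether the cube in Theorem 3.2 can be lowered. The second is how to find good indices efficiently for structured classes. The third is to find a geometric characterization for rich stochastic observations, where Proposition 3.3 rules out one based on indexed AIR.

## Appendix A: Proofs for certificates

### A.1 Proof of Theorem 3.1(a)

Draw $\mathcal S$ as in Definition 2.1. If no certificate fits $M$, every output has loss at most $\ell_{\mathcal S}(M)=1$. So suppose $c^*$ fits $M$. It suffices to output $\pi_{c^*}$ with probability at least $1-\delta$.

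First assume that all probes are accurate. Then $c^*$ is never refuted, so the output is correct if the algorithm stops.

**Refutation.** Suppose $(\pi,u,\alpha)$ clashes with an entry $(\pi,u^*,\alpha^*)$ of $c^*$. Then $\mathrm{TV}(M(\pi),u)>2\alpha+\alpha^*$. Any probe of $\pi$ at precision $\theta\le\max\{\alpha,\alpha^*\}$ therefore gives
$$
\mathrm{TV}(\hat u,u)>2\alpha+\alpha^*-\theta/2\ge\alpha+\theta/2,\tag{2}
$$
and refutes the entry.

**Number of iterations.** In each iteration, at least one selected certificate has a recommendation different from $\pi_{c^*}$. Before $\Theta$ is drawn, fix one of its entries $(\pi,u,\alpha)$ that clashes with an entry $e^*=(\pi,u^*,\alpha^*)$ of $c^*$, and charge the iteration to $e^*$. Call the iteration *successful* if $\Theta\le\alpha^*$. This has conditional probability $\alpha^*$.

Let $\theta_\pi$ be the smallest precision used at $\pi$ so far, or $2$ if $\pi$ has not been probed. The selected certificate has survived, so (2) implies $\theta_\pi>\max\{\alpha,\alpha^*\}$. A successful iteration lowers $\theta_\pi$ to at most this maximum. The values of $\theta_\pi$ just before the successes charged to $e^*$ are thus distinct elements of $\{2,1,\dots,2\alpha^*\}$.

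Hence there are at most $\log_2(2/\alpha^*)\le\log_2(2k)$ such successes. The expected number of iterations charged to $e^*$ is at most $\log_2(2k)/\alpha^*$. Summing over $e^*$ gives at most $k\log_2(2k)$ iterations in expectation.

**Work.** Assign work $\theta^{-2}$ to a probe at precision $\theta$. For $\alpha=2^{-a}$,
$$
\mathbb E\max\{\alpha,\Theta\}^{-2}=\sum_{g=0}^{a-1}2^{-g-1}4^g+2^{-a}4^a\le\frac{3}{2\alpha}.
$$
An iteration has conditional expected work at most $3k$. The expected total work is therefore at most $B=3k^2\log_2(2k)$.

Abort a run just before its work would exceed $2B$. Make up to $R=\lceil\log_2(2/\delta)\rceil$ independent runs, and return the first completed answer. By Markov's inequality, all runs abort with probability at most $\delta/2$.

**Probes.** We use the minimum-distance estimator (Devroye and Lugosi, 2001, Chapter 6). Given a finite set $\mathcal N$ and $s$ samples from $P$, with probability at least $1-\delta'$ it returns $\hat u$ with
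$$
\mathrm{TV}(\hat u,P)\le3\min_{u\in\mathcal N}\mathrm{TV}(u,P)+2\sqrt{\frac{\log(2|\mathcal N|^2/\delta')}{2s}} .
$$
Take a $\theta/8$-net of $\mathcal P_\pi$ and $\delta'=\delta/(4BR)$. Since $\theta\ge1/k$, a probe needs $O(\theta^{-2}d\log(2k/\delta))$ rounds.

There are at most $2BR$ probes. Except with probability $\delta/2$, the execution therefore agrees with an ideal one in which each inaccurate answer is replaced by $M(\pi)$. The total number of rounds is $O(BRd\log(2k/\delta))$, as claimed. $\square$

### A.2 Sampling with margins

For $g:\mathcal P_\pi\to\mathcal O$, define the *margin*
$$
\xi_g(P)=\min\big(\{\mathrm{TV}(P,P'):P'\in\mathcal P_\pi,\ g(P')\ne g(P)\}\cup\{1\}\big).
$$

**Lemma A.1.** Let $\beta\in(0,1)$ and $\Lambda_0=\min\{2|\mathcal O|,\ 4(1+d\log(2e/\beta))/\beta\}$. There is a random map $g$ such that, for all $P\in\mathcal P_\pi$ and $\theta\in(0,1]$,
$$
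\mathrm{TV}(\mathrm{Law}(g(P)),P)\le\beta,\qquad\Pr(\xi_g(P)<\theta)\le\Lambda_0\theta .
$$

*Proof.* For the first value of $\Lambda_0$, order $\mathcal O$, draw $U$ uniformly from $[0,1]$, and let $g(P)$ be the $U$-quantile of $P$. Its law is $P$. If $\xi_g(P)<\theta$, then $U$ is within $\theta$ of a value of the distribution function of $P$. This has probability at most $2|\mathcal O|\theta$.

For the second value, take a $\beta/2$-net $\mathcal N$ and order it uniformly at random. Independently, draw $r$ uniformly from $[\beta/2,\beta]$ and $o_u\sim u$ for each $u\in\mathcal N$. Assign $P$ to the first net point $u$ within distance $r$, and set $g(P)=o_u$. The law of $g(P)$ is within $\beta$ of $P$.

Let $B=\{P'\in\mathcal P_\pi:\mathrm{TV}(P,P')<\theta\}$. List the net as $u_1,u_2,\dots$ by increasing distance from $B$. Let $u_l$ be the first point in the random order that is within $r$ of $B$. It precedes $u_1,\dots,u_{l-1}$. If the assignment is not constant on $B$, then some point of $B$ is farther than $r$ from $u_l$, and so
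$$
r\in[\operatorname{dist}(u_l,B),\ \operatorname{dist}(u_l,B)+2\theta].
$$
For fixed $l$, these two conditions are independent, with probabilities $1/l$ and at most $4\theta/\beta$. Summing over $l$ gives $4\theta(1+\log|\mathcal N|)/\beta$. $\square$

### A.3 Proof of Theorem 3.1(b)

We prove a statement that also bounds the size of the system.

**Lemma A.2.** Suppose an $n$-round learner has risk at most $\varepsilon$, and let $K=K(n,\varepsilon)$. There is a random system with cost at most $K$, at most $(2eK)^{nd}$ certificates, and $\mathbb E\,\ell_{\mathcal S}(M)\le2\varepsilon$ for every $M$.

*Proof.* Fix an $\alpha$-net of size at most $(e/\alpha)^d$ for each $\mathcal P_\pi$ and each dyadic $\alpha$. Draw the learner's seed, and draw independent maps $g_{i,\pi}$ from Lemma A.1 with $\beta=\varepsilon/(2n)$.

For each $M$, run the learner on the observations $o_i=g_{i,\pi_i}(M(\pi_i))$. Let $\xi_i$ be the corresponding margin. Let $\alpha_i$ be the power of $\frac12$ in $(\xi_i/16,\xi_i/8]$, and let $u_i$ be a nearest point to $M(\pi_i)$ in the $\alpha_i$-net. The entries $(\pi_i,u_i,\alpha_i)$ and the learner's output form a certificate $c(M)$ that fits $M$. Let $\mathcal S$ consist of those $c(M)$ with cost at most $K$.

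*It is a system.* Suppose $M$ and $M'$ produce different outputs, and consider the first round $i$ in which their observations differ. Their decisions in that round agree, and
$$
\mathrm{TV}(M(\pi_i),M'(\pi_i))\ge\max\{\xi_i,\xi_i'\}\ge4(\alpha_i+\alpha_i').
$$
Thus $\mathrm{TV}(u_i,u_i')\ge3(\alpha_i+\alpha_i')$, and the entries clash.

*Size.* Two models with the same $i$-th entry are within $2\alpha_i<\xi_i$ of each other at $\pi_i$, so they receive the same $o_i$. By induction, the pairs $(u_i,\alpha_i)$ determine the certificate. Each pair has at most $\sum_{\alpha\ge1/K}(e/\alpha)^d\le2(eK)^d$ possible values.

*Loss.* Fix $M$. The map used in round $i$ is independent of the earlier rounds. Coupling round by round shows that the expected suboptimality of the output is at most $\varepsilon+n\beta=3\varepsilon/2$.

Put $\theta_0=\varepsilon/(4n\Lambda_0)$. With probability at least $1-\varepsilon/4$, every $\xi_i$ is at least $\theta_0$. Integrating the tail bound of Lemma A.1 gives
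$$
\mathbb E\min\{1/\xi_i,1/\theta_0\}\le1+\Lambda_0\log(1/\theta_0).
$$
The cost of $c(M)$ is at most $16\sum_i1/\xi_i$. For a large enough constant $C$, we have $K\ge64n(1+\Lambda_0\log(1/\theta_0))/\varepsilon$. Markov's inequality then gives $\Pr(c(M)\notin\mathcal S)\le\varepsilon/2$. Hence $\mathbb E\,\ell_{\mathcal S}(M)\le2\varepsilon$. $\square$

## Appendix B: Proofs for AIR

### B.1 The upper bound in Theorem 3.2

This is the argument of Lattimore and György (2021) and Xu and Zeevi (2023), with a general index. Fix $\Phi$ with at least one covered model, and fix $q\in\mathrm{int}\,\Delta([J])$.

Consider the compact convex set of pairs $(p,y)$ with $p\in\Delta(\Pi)$, $y\ge0$ and $\sum_jy(\pi,o,j)=p(\pi)$. Put $Q(j\mid\pi,o)=\frac12\big(q_j+y(\pi,o,j)/p(\pi)\big)$ and
$$
F(p,y;\nu)=\mathbb E\Big[f_M(\pi^{\Phi(M)})-f_M(\pi)-\frac2\eta\log\frac{Q(\Phi(M)\mid\pi,o)}{q_{\Phi(M)}}\Big].
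$$
The function $F$ is linear in $\nu$. It is continuous and convex in $(p,y)$, because its nonlinear terms are perspectives of continuous convex functions on $[0,1]$.

Given $\nu$ and $p$, take $y/p$ to be the posterior. The AM–GM inequality shows that $F$ is then at most the objective in Definition 2.2. By the minimax theorem, some $(p,y)$ satisfies $F(p,y;\delta_M)\le\mathrm{AIR}_\eta(\Phi)$ for every covered $M$.

Start with $q$ uniform. In each round, play such a $p$ and replace $q$ by $Q(\cdot\mid\pi,o)$. The logarithms telescope to at most $\log J$, so the regret is at most
$$
T\ell_\Phi(M)+T\,\mathrm{AIR}_\eta(\Phi)+\frac{2\log J}{\eta}.
$$
This bound is trivial for uncovered models. Averaging over $\Phi$ gives $\mathfrak R_T\le2T\mathfrak A_T$. $\square$

### B.2 The converse in Theorem 3.2

**Lemma B.1.** Let $\mathcal S$ have cost at most $k$. Let $\Phi(M)$ be a certificate that fits $M$, or $\perp$ if there is none, and let $\pi^c=\pi_c$. Then $\ell_\Phi=\ell_{\mathcal S}$, and $\mathrm{AIR}_{\gamma/k^2}(\Phi)\le\gamma$ for all $\gamma\in(0,1]$.

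*Proof.* Fix $\nu$. Let $c,c'$ be independent draws from $\nu_\Phi$, and put $D=\Pr(\pi_c\ne\pi_{c'})$. Define $p$ by first drawing $c'$. With probability $1-\gamma$, play $\pi_{c'}$. Otherwise play the decision in an entry of $c'$, chosen with probability proportional to $1/\alpha$. The regret term in Definition 2.2 is at most $\gamma+D$.

Let $\nu_c(\pi)$ be the observation law given $\Phi=c$, and let $\bar\nu(\pi)$ be the marginal law. Set
$$
G(c,c')=\sum_{(\pi,u',\alpha')\in c'}\frac{\mathrm{TV}(\nu_c(\pi),\bar\nu(\pi))^2}{\alpha'} .
$$
Pinsker's inequality gives $I(\Phi;o\mid\pi)\ge(2\gamma/k)\,\mathbb E\,G(c,c')$.

If $\pi_c\ne\pi_{c'}$, take clashing entries $(\pi,u,\alpha)\in c$ and $(\pi,u',\alpha')\in c'$. Total variation balls are convex, so $\mathrm{TV}(\nu_c(\pi),\nu_{c'}(\pi))>\alpha+\alpha'$. Hence
$$
\mathrm{TV}(\nu_c(\pi),\bar\nu(\pi))>\alpha'\quad\text{or}\quad\mathrm{TV}(\nu_{c'}(\pi),\bar\nu(\pi))>\alpha .
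$$
In either case $G(c,c')+G(c',c)\ge1/k$. By symmetry, $\mathbb E\,G\ge D/(2k)$. The information is thus at least $\gamma D/k^2$, which cancels $D$ when $\eta=\gamma/k^2$. $\square$

Apply Lemma B.1 with $\gamma=\varepsilon$ to the random system of Lemma A.2. This gives
$$
\mathfrak A_T\le2\varepsilon+\varepsilon+\frac{K^2nd\log(2eK)}{\varepsilon T},
$$
which proves the converse. $\square$

### B.3 Proof of Proposition 3.3

Let $s=t^2$ and $W=100t^3$. A model consists of a bit $\sigma$, addresses $a_1,\dots,a_s\in[W]$, and a table $x\in\{0,1\}^{[W]\times\{0,1\}}$ with $x(a_l,0)\oplus x(a_l,1)=\sigma$ for all $l$. There are three kinds of decisions:

- The *hint* returns $a_l$ for a uniformly random $l$, and has reward $0$.
- A *read* returns a specified bit of $x$, and has reward $0$.
- A *guess* returns nothing, and has reward $1$ if it equals $\sigma$ and $0$ otherwise.

One hint and two reads reveal $\sigma$, so $\mathfrak R_T\le3$.

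Let $\mu$ draw $\sigma$ and the addresses independently and uniformly, and then draw $x$ uniformly subject to the constraints. By averaging, it suffices to bound $\mathbb E_\mu\ell_\Phi+\mathrm{AIR}_\eta(\Phi)+\log J/(\eta T)$ from below for each fixed $\Phi$. We may assume $\mathbb E_\mu\ell_\Phi\le0.1$. Let $\mu'$ be $\mu$ conditioned on being covered. Then $\mu'\le\mu/0.9$ and $\mathbb E_{\mu'}f_M(\pi^{\Phi(M)})\ge0.9$.

Under $\mu'$, make $t$ reads, each chosen to maximize the conditional information about $\Phi$. Let $Z$ be the record of the first $i$ reads, with $i$ uniform in $\{0,\dots,t-1\}$. We evaluate the AIR objective at the posterior given $Z$, and average over $Z$.

By the chain rule, the most informative next read has average information at most $(\log J)/t$.

By convexity and superadditivity of KL relative to a product measure, the average information of the hint is at most
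$$
\frac1s\,\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(a_1,\dots,a_s\mid\Phi,Z),\mathrm{Unif}([W]^s)\big)\le\frac{\log(10/9)+\log J+t\log2}{s}.
$$
These two information bounds sum to at most $4(\log J)/t$.

Under $\mu$, couple $x$ with a uniform table that is independent of $(\sigma,a_1,\dots,a_s)$ and agrees with $x$ outside those addresses. Any $t$ adaptive reads of that table hit one of the addresses with probability at most $ts/W=0.01$. A guess based on $Z$ therefore succeeds with probability at most $0.51$ under $\mu$, and at most $0.51/0.9$ under $\mu'$. It follows that
$$
\mathrm{AIR}_\eta(\Phi)\ge0.9-\frac{0.51}{0.9}-\frac{4\log J}{\eta t}\ge0.3-\frac{4\log J}{\eta t}.
$$
Adding $\log J/(\eta T)$ with $T\le t/4$ completes the proof. $\square$

## Appendix C: Proofs for change of measure

### C.1 Proof of Lemma 4.1

(a) Let $g(\pi,\cdot)$ have mean zero under $P(\pi)$ for every $\pi$. For small $|\lambda|$, the function $P(o\mid\pi)(1+\lambda g(\pi,o))$ is a kernel. Differentiating (1) at $\lambda=0$ gives $\mathbb E_P\sum_ig(\pi_i,o_i)=0$. Apply this to the centered log-likelihood ratio on the support of $P$, and use $\mathbb P_P/\mathbb P_{P'}=L_P/L_{P'}$.

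(b) By (1) for the uniform kernel, $w(z)|\mathcal O|^{-n}$ is a probability distribution. Draw $z$ from it, play the decisions of $z$, and accept if all observations agree with $z$. Acceptance has probability $|\mathcal O|^{-n}$, and an accepted transcript has law $\mathbb P_M$. Make $|\mathcal O|^n\lceil\log(1/\delta)\rceil$ attempts and use the first accepted output. $\square$

### C.2 The construction

Let $m=3b$, $A=2^{30b}$ and $t=2b+1$. Group the positions $1,\dots,m$ into $b$ triples. Position $i$ has its own Boolean variables $x_{i,j}$, for $j\in[A/2]$.

A *word* is an element $v$ of $([A/2]\times\{0,1\})^m$. Its letter $v_i=(j,s)$ uses the variable $x_{i,j}$ and has value $x_{i,j}\oplus s$. Let $\mathrm{sat}_x(v)$ be the fraction of triples whose three values are equal. Call $v$ *open* if $\mathrm{sat}_x(v)=1$, and put $\omega_x(v)=4^b\,\mathbf 1\{v\text{ is open}\}$.

**Lemma C.1.** For large $b$, there is a list of $L=A^{t+1}$ words, called *locks*, with the following properties.

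(i) On every set $S$ of at most $t$ positions, each pattern has frequency $(1\pm A^{-1/3})A^{-|S|}$ in the list.

(ii) For every set of $Q$ variables, with $1\le Q\le2^b$, fewer than $Q$ locks use at least $5b/2$ of them.

*Proof.* Choose the locks independently and uniformly. In (i), each expected count is at least $A$. Chernoff's bound and a union bound give failure probability at most $2(A+1)^m\exp(-A^{1/3}/3)$.

In (ii), the expected number of such locks for a fixed set is at most
$$
A^{2b+2}\,2^{3b}\,(2^{b+1}/A)^{5b/2}\le A^{-2}.
$$
So there are at least $Q$ of them with probability at most $A^{-2Q}$. There are at most $(mA)^Q$ sets of size $Q$. The total failure probability is at most $\sum_{Q\ge1}(m/A)^Q$. Both failure probabilities tend to zero. $\square$

Fix such a list, and let $\kappa=3^mA^{-1/3}\le2^{-5b}$.

**Lemma C.2.** There is an exactly $t$-wise uniform distribution on words of the form
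$$
\mathcal D=\frac1{1+\kappa}\,\mathrm{Unif}(\text{locks})+\frac{\kappa}{1+\kappa}\,\mathcal D',
$$
where $\mathcal D'$ has density at most $2$ relative to the uniform distribution. For every $x$, we have $\mathbb E_{\mathcal D}\,\omega_x=1$, and the second component contributes at most $2\kappa$ to this expectation.

*Proof.* Let $\rho$ be the density of $\mathrm{Unif}(\text{locks})$ relative to the uniform distribution on words. Its Efron–Stein components are
$$
\rho_S=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,\mathbb E[\rho\mid v_{S'}].
$$
Let $h=\sum_{1\le|S|\le t}\rho_S$. By (i), each term is bounded by $2^{|S|}A^{-1/3}$, so $|h|\le\kappa$. Since $h$ has mean zero, $1-h/\kappa$ is a density bounded by $2$. Take it to be the density of $\mathcal D'$.

The density of $\mathcal D$ is then $(\rho-h+\kappa)/(1+\kappa)$. It has no components of degree $1,\dots,t$, so $\mathcal D$ is $t$-wise uniform.

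Write the values in a triple as signs $\chi_1,\chi_2,\chi_3$. Then
$$
4\cdot\mathbf 1\{\chi_1=\chi_2=\chi_3\}=1+\chi_1\chi_2+\chi_1\chi_3+\chi_2\chi_3 .
$$
Thus $\omega_x$ is a sum of functions of at most $2b$ letters. Its mean under $\mathcal D$ equals its uniform mean, which is $1$. The density bound on $\mathcal D'$ gives the last claim. $\square$

In particular, every $x$ has an open lock.

**Lemma C.3.** Let $x$ be uniform, and let an algorithm adaptively reveal at most $Q\le2^b$ variables, one at a time. The probability that it reveals all the variables of some lock $v$ with $\mathrm{sat}_x(v)\ge23/24$ is at most $Qe^{-b/48}$.

*Proof.* For a lock $v$, let $E_v$ be the event that $5b/2$ of its variables are eventually revealed. Condition on the history at the first time this happens. Its other $b/2$ variables are independent and uniform, and they meet at least $b/6$ triples.

Each of these triples is nonconstant with probability at least $\frac12$, independently of the others. By Hoeffding's inequality,
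$$
\Pr\big(E_v,\ \mathrm{sat}_x(v)\ge23/24\big)\le e^{-b/48}\Pr(E_v).
$$
By Lemma C.1(ii), $\sum_v\Pr(E_v)\le Q$. Summing over the locks proves the claim. $\square$

### C.3 Proof of Theorem 4.2

Each assignment $x$ defines a Bernoulli bandit. There is one arm for each variable, with mean $\frac14+\frac14x_{i,j}$. There is one arm for each lock, with mean $\frac14+\frac12\mathrm{sat}_x(v)$. The optimal mean is $\frac34$, and $\log|\Pi|=O(b^2)$.

**Learners.** Let $x$ be uniform. A pull can be simulated by revealing at most $m$ variables. Also reveal the variables of the output arm, and apply Lemma C.3 with $Q=m(n+1)$. With probability $1-o(1)$, the output is a variable arm or a lock with $\mathrm{sat}_x<23/24$. Both have suboptimality at least $1/48$. So every $n$-round learner has Bayes risk at least $1/49$ for large $b$.

There are at most $|\Pi|^{2^{n+1}}$ deterministic $n$-round learners. By Hoeffding's inequality and a union bound, some list of $O(2^n\log|\Pi|)$ assignments gives each of them average risk at least $1/50$. The same then holds for their mixtures. Let $\mathcal M$ consist of these assignments. For large $b$, we have $\log|\mathcal M|\le n$. This proves (a).

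**The pseudo-learner.** Consider the following learner with $256m$ rounds. Draw $v\sim\mathcal D$, and pull each of its $m$ variable arms $256$ times. Estimate each variable by comparing its sample mean with $3/8$. If $v$ came from the first component of $\mathcal D$, output that lock. Otherwise output a fixed arm.

Multiply the weight of each execution by $4^b$ if $v$ is open under the estimates, and by $0$ otherwise. Summing over executions with the same transcript defines $w\ge0$.

Under an arbitrary kernel $P$, imagine estimating every variable in advance, which produces a random assignment $\hat x$. By Lemma C.2,
$$
\sum_zw(z)L_P(z)=\mathbb E_{\hat x}\,\mathbb E_{\mathcal D}\,\omega_{\hat x}=1 .
$$
So $w$ is a pseudo-learner.

Under the model $x$, each estimate is wrong with probability at most $e^{-8}$. Let $\zeta_i(v)$ indicate that $\hat x$ and $x$ differ on the variable used by $v_i$. For fixed $\hat x$, the product $\zeta_i\omega_{\hat x}$ is a sum of functions of at most $2b+1=t$ letters. Its mean under $\mathcal D$ therefore equals its uniform mean. Averaging first over the bits $s$ of the letters shows that this mean is the fraction of wrong estimates at position $i$. Hence
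$$
\mathbb E_{\hat x}\,\mathbb E_{\mathcal D}[\zeta_i\omega_{\hat x}]\le e^{-8}.
$$

A lock that is open under $\hat x$ has suboptimality at most $\sum_i\zeta_i/(2b)$. The second component of $\mathcal D$ has reweighted mass at most $2\kappa$. The risk is therefore at most $\frac32e^{-8}+2\kappa<1/1000$. This proves (b). $\square$

### C.4 Proof of Corollary 6.1

The input consists of $x$ and one further bit $y_v$ for each lock. Set $F=0$ if $y\equiv0$. Set $F=1$ if $y$ is the indicator of the open locks. These cases are disjoint because an open lock always exists.

For each lock $v$, take the subcubes that fix its variables to values that open it and also fix $y_v$. Label each with the value of $y_v$, and give it weight $4^b/(L(1+\kappa))$. For each word $v$, also take the subcubes that fix its variables to values that open it. Label these $0$, and give each weight $4^b\kappa\mathcal D'(v)/(1+\kappa)$.

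By Lemma C.2, the weights sum to $1$ at every input, and the error on the domain of $F$ is at most $2\kappa$. Averaging over inputs gives $\sum w_{y,Q}2^{-\operatorname{codim}Q}=1$. Every codimension is at most $m+1$, so $\mathrm{prt}(F)\le4^{m+1}$.

Now consider a query algorithm with error at most $1/3$. On every input $(x,0)$, it must query $y_v$ for some open lock $v$ with probability at least $1/3$. Reveal the variables of each lock whose bit it queries. Lemma C.3 then shows that it makes $\Omega(e^{b/48}/b)$ queries.

For communication, let $V=2^{O(b^2)}$ be the number of input bits. Let $g:[D]\times\{0,1\}^D\to\{0,1\}$ be the indexing function, with $D=V^{256}$. Göös et al. (2017) prove that, for every partial function $F$, the randomized communication complexity of $F\circ g^V$ is $\Theta(\log V)$ times the randomized query complexity of $F$.

The preimage under $g^V$ of a subcube of codimension $j$ is a disjoint union of $D^j$ rectangles. Giving each rectangle the weight and label of its subcube yields
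$$
\mathrm{prt}(F\circ g^V)\le(2D)^{m+1}=2^{O(b^3)}.\qquad\square
$$
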